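\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{mdframed}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}

\title{Inheritance of Higher-Order Convexity\\ for Partition Restricted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study restricted games in which an arbitrary correspondence divides each coalition into blocks and the worths of the blocks are added. Convexity of the restricted unanimity games is known not to guarantee inheritance of convexity. We prove that in the hierarchy of $k$-monotone games, where convexity is the case $k=2$, this is the only exception. For every $k\geq 3$, a correspondence preserves $k$-monotonicity if and only if the restrictions of the unanimity games of pairs of players are convex. The proof shows that, for $k\geq3$, summing a $k$-monotone game over blocks gives a $k$-monotone function on the lattice of partitions. For $k=2$, we characterize by a four-cycle inequality the games which, with null players added, stay convex under all these correspondences. In particular, the weighted graphs with inheritance of $k$-monotonicity for the correspondence $\cP_{\min}$ are the same for all $k\geq2$.
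\end{abstract}

\section{Introduction}
\label{SecIntro}

A cooperative game on a finite set $N$ of players is given by a real function $v$ on $2^N$ with $v(\emptyset)=0$. A network or a social structure may keep the members of a coalition from acting as one. The coalition then breaks into groups, and each group earns its own worth. This is modelled by a \emph{correspondence} $\cP$, which selects a partition $\cP(A)$ of every coalition $A$, and by the \emph{$\cP$-restricted game}
\begin{equation}
\overline{v}(A)=\sum_{F\in\cP(A)}v(F),\qquad A\subseteq N .
\end{equation}
The correspondence $\cP_M$ of \citet{Myerson77} divides $A$ into its connected components in a graph. The correspondence $\cP_{\min}$ of \citet{GS12} does so in a weighted graph, after deleting the lightest edges inside $A$. A property is \emph{inherited} if $\overline v$ has it whenever $v$ does. Convexity has received particular attention, since a convex game has a non-empty core containing the Shapley value \citep{Shapley71}.

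It was shown by \citet{NB91} that convexity is inherited for $\cP_M$ exactly on cycle-complete graphs. \citet{Skoda17b} described the weighted graphs on which it is inherited for $\cP_{\min}$, and gave a quadratic recognition algorithm. Every necessary condition in that description is derived from unanimity games alone. Thus, for $\cP_{\min}$, the simplest convex games decide inheritance for all the others. The same is true of inheritance of superadditivity for every correspondence \citep{GS12}. It is not true of inheritance of convexity for every correspondence: \citet{Skoda17a} showed that a second condition is needed, which excludes cyclic patterns of intersections between blocks.

In this paper, we determine how far unanimity games decide inheritance. We work in the hierarchy of $k$-monotone games of \citet{Choquet54}. Its first level, $k=2$, is convexity. Its last level consists of the non-negative combinations of unanimity games, up to an additive game, and there unanimity games decide inheritance by linearity. We know of no earlier characterization for arbitrary correspondences at the levels in between. At order $k$ the inequalities involve $k$ partitions at once, so one could expect a new obstruction at each order. Our main result (Theorem~\ref{ThMain}) is that no new obstruction appears, and that the cyclic one disappears:

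\begin{quote}
\it
For every $k\geq3$ and every correspondence $\cP$, there is inheritance of $k$-monotonicity if and only if the $\cP$-restricted games of the unanimity games of pairs of players are convex.
\end{quote}

\noindent
These correspondences can be listed. Each is given by a partition of $N$ and, for every player $x$, a partition of the other players, with no compatibility requirement between them. It follows that a correspondence preserves all orders of monotonicity, or none, or all except convexity (Corollary~\ref{CorThree}). The third case already occurs when cooperation requires a connection in each of two trees.

The result comes from an inequality in which correspondences play no part. For a partition $\pi$ of $N$, let $\widehat v(\pi)=\sum_{F\in\pi}v(F)$. Such functions are among the global games of \citet{GL91}. Convexity of $v$ does not make $\widehat v$ supermodular on the lattice of partitions. We prove that $k$-monotonicity of $v$ does make $\widehat v$ $k$-monotone on this lattice, for every $k\geq3$ (Theorem~\ref{ThLattice}). A direct argument reaches this conclusion only for $(k+1)$-monotone games, and the extra order is really needed when $k=2$. To save it, we reduce all cases with $k\ge 3$ to one configuration, the eight vertices of a cube, and give an explicit decomposition for that configuration.

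The reduction also settles order two from the side of the games. A game, with null players added, stays convex under every correspondence passing the unanimity test if and only if it satisfies a four-cycle inequality (Theorem~\ref{ThFour}). This property lies strictly between $3$-monotonicity and convexity, and it is itself inherited. Convexity alone does not suffice even for the usual consequences: under such a correspondence the Shapley value can leave the core, and core membership becomes coNP-complete.

Some of our tools are known. The link between unanimity games and intersections of blocks is due to \citet{GS12}. Splitting a family of coalitions into intervals to exploit $k$-monotonicity relies on a criterion of \citet{CJ89}, and was used for instance by \citet{GM08}. Preservation of $k$-monotonicity by a different operation, the composition of games, was studied by \citet{LR25}.

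Section~\ref{SecPrelim} fixes the notation and states the results we quote. Section~\ref{SecSplit} proves the combinatorial decomposition, and Section~\ref{SecInherit} derives the main theorems from it. Section~\ref{SecConvex} deals with order two. Section~\ref{SecGraphs} applies the results to $\cP_M$ and $\cP_{\min}$, and Section~\ref{SecComplexity} treats complexity.

\section{Preliminary definitions and results}
\label{SecPrelim}

We set $n=|N|$. For $\emptyset\neq S\subseteq N$, the \emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere. Every game can be written uniquely as $v=\sum_{S\neq\emptyset}m(S)u_S$, and the numbers $m(S)$ are its \emph{dividends}. For a family $\cU$ of non-empty sets, we write $m(\cU)=\sum_{S\in\cU}m(S)$. For $B\subseteq Y$, the \emph{interval} $[B,Y]$ is the family of sets $S$ with $B\subseteq S\subseteq Y$. We call $B$ its \emph{bottom}.

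Let $k\geq2$. A real function $f$ on a finite lattice is \emph{$k$-monotone} if
\begin{equation}
\label{EqMono}
f(a_1\vee\dots\vee a_k)\;\geq\sum_{\emptyset\neq J\subseteq\{1,\dots,k\}}(-1)^{|J|+1}f\Big(\bigwedge_{j\in J}a_j\Big)
\end{equation}
for all elements $a_1,\dots,a_k$. Repetitions are allowed, so $k$-monotonicity implies $j$-monotonicity for $2\leq j\leq k$. For games the lattice is $2^N$. A $2$-monotone game is called \emph{convex}. Unanimity games are $k$-monotone for all $k$.

Adding an additive game to $v$ adds the same game to $\overline v$ and does not affect (\ref{EqMono}). We therefore assume that games are \emph{zero-normalized}, that is, $v(\{i\})=0$ for all $i\in N$. A convex game is then superadditive and non-decreasing.

\begin{lemma}
\label{LemCJ}
\citep{CJ89}.
A game is $k$-monotone if and only if $m([B,Y])\geq0$ for all $B\subseteq Y\subseteq N$ with $2\leq|B|\leq k$.
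\end{lemma}

The next observation goes back to \citet{Choquet54}.

\begin{lemma}
\label{LemPull}
Let $g:L'\to L$ be a map between finite lattices with $g(a\wedge b)=g(a)\wedge g(b)$ for all $a,b$. If $f$ is non-decreasing and $k$-monotone on $L$, then so is $f\circ g$ on $L'$.
\end{lemma}

\begin{proof}
The map $g$ preserves the order. Hence $f\circ g$ is non-decreasing, and $f(g(\bigvee_j a_j))\geq f(\bigvee_j g(a_j))$. It remains to apply (\ref{EqMono}) to $g(a_1),\dots,g(a_k)$.
\end{proof}

Let $\Pi(N)$ be the lattice of partitions of $N$, where $\pi\leq\rho$ means that $\pi$ refines $\rho$. Two players share a block of $\pi\wedge\rho$ if and only if they share a block of $\pi$ and a block of $\rho$. We regard a partition of a subset of $N$ as an element of $\Pi(N)$, by making the remaining players singletons. With this convention a correspondence is a map from $2^N$ to $\Pi(N)$, and zero-normalization gives
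\begin{equation}
\label{EqFactor}
\overline v=\widehat v\circ\cP,\qquad\text{where }\ \widehat v(\pi)=\sum_{F\in\pi}v(F).
\end{equation}

We also use the convex games $v_S(A)=\max(|A\cap S|-1,0)$. A graph is \emph{cycle-complete} if the vertices of each of its cycles are pairwise adjacent. The following results are not needed for our main theorems. We use them for comparison and in Section~\ref{SecGraphs}.

\begin{theorem}
\label{ThKnown}
\leavevmode
\begin{enumerate}[1)]
\item \citep{Skoda17a}. A correspondence has inheritance of convexity if and only if $\overline{u_S}$ and $\overline{v_S}$ are convex for all $S\neq\emptyset$.
\item \citep{Skoda17a,Skoda17b}. For $\cP_M$ and for $\cP_{\min}$, convexity of the games $\overline{u_S}$ is enough.
\item \citep{NB91}. There is inheritance of convexity for $\cP_M$ if and only if the graph is cycle-complete.
\end{enumerate}
\end{theorem}

\section{Coalitions split by several partitions}
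\label{SecSplit}

A partition \emph{splits} a set $S$ if $S$ meets at least two of its blocks. For $X\subseteq N$ and $\pi_1,\dots,\pi_k\in\Pi(N)$, we put
\[
\cU(X;\pi_1,\dots,\pi_k)=\{S\subseteq X \mid \text{each of }\pi_1,\dots,\pi_k\text{ splits }S\}.
\]
We say that a family of sets has \emph{rank at most $r$} if it is a disjoint union of intervals whose bottoms have at most $r$ elements. The aim of this section is to bound the rank of the family above by $k$. We start with three reductions, in which all ground sets carry a fixed linear order.

\begin{lemma}
\label{LemTwoBlocks}
The family $\cU(X;\pi_1,\dots,\pi_k)$ is a disjoint union of families $\cU(X';\pi'_1,\dots,\pi'_k)$ in which $X'\subseteq X$ and each $\pi'_j$ has two blocks.
\end{lemma}

\begin{proof}
We can assume that each $\pi_j$ has at least two blocks, as the family is empty otherwise. We order the blocks of each $\pi_j$, and classify the members $S$ of the family by the tuple $(F_1,\dots,F_k)$, where $F_j$ is the first block of $\pi_j$ met by $S$. Let us fix a tuple. Let $X'$ be obtained from $X$ by deleting, for every $j$, the blocks of $\pi_j$ preceding $F_j$. A set belongs to the class of this tuple if and only if it is contained in $X'$ and meets both $F_j$ and $N\setminus F_j$ for every $j$. So we can take $\pi_j'=\{F_j,N\setminus F_j\}$.
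\end{proof}

\begin{lemma}
\label{LemFibres}
Let $\varphi:X\to Z$ be a map between finite sets. If $\cU\subseteq2^Z$ has rank at most $r$, then so has $\{S\subseteq X\mid\varphi(S)\in\cU\}$.
\end{lemma}

\begin{proof}
It is enough to treat $\cU=[B,Y]$ with $|B|\leq r$. The sets under consideration are the subsets $S$ of $\varphi^{-1}(Y)$ meeting $\varphi^{-1}(b)$ for every $b\in B$. We classify them by the first elements $s_b$ of the sets $S\cap\varphi^{-1}(b)$, $b\in B$. Each class is an interval with bottom $\{s_b\mid b\in B\}$. Its top is obtained from $\varphi^{-1}(Y)$ by deleting, for each $b\in B$, the elements of $\varphi^{-1}(b)$ preceding $s_b$.
\end{proof}

\begin{lemma}
\label{LemOneMore}
Let $\cU$ be a family of non-empty subsets of $N$ with rank at most $r$, and let $\pi\in\Pi(N)$. The members of $\cU$ split by $\pi$ form a family of rank at most $r+1$.
\end{lemma}

\begin{proof}
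It is enough to treat $\cU=[B,Y]$ with $1\leq|B|\leq r$. If $\pi$ splits $B$, then it splits every member of $\cU$. Otherwise $B$ lies in a block $F$, and the members split by $\pi$ are those meeting $Y\setminus F$. We classify them by their first element $y$ in $Y\setminus F$. Each class is an interval with bottom $B\cup\{y\}$.
\end{proof}

The non-empty subsets of $X$, classified by their first element, have rank at most $1$. Lemma~\ref{LemOneMore} therefore shows that $\cU(X;\pi_1,\dots,\pi_k)$ has rank at most $k+1$. The next proposition saves one unit. By a \emph{face} of the cube $\{0,1\}^3$ we mean one of the six sets of four vertices obtained by fixing a coordinate.

\begin{proposition}
\label{PropCube}
The family $\cU$ of subsets of $\{0,1\}^3$ contained in no face has rank at most $3$.
\end{proposition}

\begin{proof}
Let $V_0=\{e_1,e_2,e_3,e_4\}$ be the set of vertices with an even sum of coordinates. Let $o_i$ be the vertex opposite to $e_i$. We set $V_1=\{o_1,o_2,o_3,o_4\}$ and $D_i=\{e_i,o_i\}$. The faces are the six sets $\{e_h,e_i,o_j,o_l\}$ with $\{h,i,j,l\}=\{1,2,3,4\}$. Hence a set belongs to $\cU$ if and only if it contains some $D_i$, or three vertices of $V_0$, or three vertices of $V_1$.

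For $0\leq t\leq3$, let $\cK_t$ be the family of subsets of $D_1\cup\dots\cup D_t$ containing no $D_i$, except that we leave the two sets $\{e_1,e_2,e_3\}$ and $\{o_1,o_2,o_3\}$ out of $\cK_3$. We first show that each $\cK_t$ has rank at most $1$.
\begin{itemize}
\item The members of $\cK_0$ and $\cK_1$ have at most one element, and each of them forms an interval by itself.
\item Let $(c_1,\dots,c_4)=(e_1,e_2,o_1,o_2)$, with indices modulo $4$. The family $\cK_2$ consists of the empty set, the four singletons, and the four pairs $\{c_s,c_{s+1}\}$. It is partitioned by $[\emptyset,\emptyset]$ and the four intervals
\[
[\{c_s\},\{c_s,c_{s+1}\}].
\]
\item Let $(d_1,\dots,d_6)=(e_1,o_2,e_3,o_1,e_2,o_3)$, with indices modulo $6$. The sets $D_1,D_2,D_3$ are the pairs $\{d_s,d_{s+3}\}$. The family $\cK_3$ consists of the empty set, the six singletons, the twelve pairs $\{d_s,d_{s+1}\}$ and $\{d_s,d_{s+2}\}$, and the six triples $\{d_s,d_{s+1},d_{s+2}\}$. It is partitioned by $[\emptyset,\emptyset]$ and the six intervals
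\[
[\{d_s\},\{d_s,d_{s+1},d_{s+2}\}].
\]
\end{itemize}

For $1\leq i\leq4$, let
\[
\cU_i=\{C\cup D_i\cup Z\mid C\in\cK_{i-1},\ Z\subseteq D_{i+1}\cup\dots\cup D_4\}.
\]
These subfamilies of $\cU$ are disjoint, because $i$ is the least index such that a member of $\cU_i$ contains $D_i$. Replacing each interval $[B,Y]$ in the partition of $\cK_{i-1}$ by
\[
[B\cup D_i,\ Y\cup D_i\cup\dots\cup D_4]
\]
gives a partition of $\cU_i$ into intervals with bottoms of size at most $3$.

Only two sets containing some $D_i$ are not yet covered, namely $V_0\cup\{o_4\}$ and $V_1\cup\{e_4\}$. The other uncovered members of $\cU$ contain no $D_i$ and at least three vertices of the same parity. So the uncovered sets with at least three even vertices are
\[
V_0,\qquad V_0\cup\{o_4\},\qquad V_0\setminus\{e_i\},\qquad (V_0\setminus\{e_i\})\cup\{o_i\}\qquad(1\leq i\leq4).
\]
These ten sets are partitioned by the four intervals
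\[
[V_0\setminus\{e_4\},\ V_0\cup\{o_4\}],\qquad
[V_0\setminus\{e_i\},\ (V_0\setminus\{e_i\})\cup\{o_i\}]\quad(1\leq i\leq3),
\]
whose bottoms have size $3$. The ten other uncovered sets are treated in the same way after exchanging the parities.
\end{proof}

As a check, the families in this proof contain $64+48+36+25+10+10=193$ sets. The other $63$ subsets of the cube are those lying in a face: the empty set, $8$ vertices, $24$ pairs, $24$ triples and $6$ faces.

\begin{theorem}
\label{ThRank}
Let $k\geq3$. For all $X\subseteq N$ and $\pi_1,\dots,\pi_k\in\Pi(N)$, the family $\cU(X;\pi_1,\dots,\pi_k)$ has rank at most $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{LemOneMore} and induction, it is enough to consider $k=3$. By Lemma~\ref{LemTwoBlocks}, we can assume that each $\pi_j$ has two blocks, labelled $0$ and $1$. Let $\varphi:X\to\{0,1\}^3$ send a player to the labels of its three blocks. A set $S\subseteq X$ is split by all three partitions if and only if $\varphi(S)$ lies in no face. Proposition~\ref{PropCube} and Lemma~\ref{LemFibres} give the result.
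\end{proof}

\begin{remark}
The bound $k$ is attained. If $X=N=\{1,\dots,k\}$ and $\pi_j=\{\{j\},X\setminus\{j\}\}$, then the family is reduced to $\{X\}$. It is also essential that blocks are disjoint. Let $X=\{a_1,b_1,\dots,a_k,b_k\}$, and let us replace $\pi_j$ by the two overlapping blocks $X\setminus\{a_j\}$ and $X\setminus\{b_j\}$. The only set contained in none of these blocks is $X$, which has $2k$ elements.
\end{remark}

\section{Inheritance of $k$-monotonicity}
\label{SecInherit}

\subsection{The lattice of partitions}

We first express the inequalities (\ref{EqMono}) for $\widehat v$ in terms of dividends.

\begin{lemma}
\label{LemFormula}
Let $v$ be a game and let $\pi_1,\dots,\pi_k\leq\rho$ in $\Pi(N)$. Then
\begin{equation}
\label{EqFormula}
\widehat v(\rho)-\sum_{J\neq\emptyset}(-1)^{|J|+1}\,\widehat v\Big(\bigwedge_{j\in J}\pi_j\Big)
=\sum_{X\in\rho}m\big(\cU(X;\pi_1,\dots,\pi_k)\big).
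\end{equation}
\end{lemma}

\begin{proof}
For $S\neq\emptyset$, let $\chi_\pi(S)$ be $1$ if $S$ lies in a block of $\pi$, and $0$ otherwise. We have $\widehat v(\pi)=\sum_Sm(S)\chi_\pi(S)$, $\chi_{\pi\wedge\pi'}=\chi_\pi\chi_{\pi'}$, and $\chi_{\pi_j}=\chi_\rho\chi_{\pi_j}$. Hence the coefficient of $m(S)$ on the left of (\ref{EqFormula}) is $\chi_\rho(S)\prod_j(1-\chi_{\pi_j}(S))$. This is also its coefficient on the right.
\end{proof}

\begin{theorem}
\label{ThLattice}
Let $k\geq3$. A game $v$ is $k$-monotone if and only if $\widehat v$ is non-decreasing and $k$-monotone on $\Pi(N)$.
\end{theorem}

\begin{proof}
Let $v$ be $k$-monotone. It is superadditive, so $\widehat v$ is non-decreasing. By Theorem~\ref{ThRank}, each family on the right of (\ref{EqFormula}) is a disjoint union of intervals $[B,Y]$ with $|B|\leq k$. We also have $|B|\geq2$, since $\pi_1$ splits $B$. By Lemma~\ref{LemCJ}, the right-hand side of (\ref{EqFormula}) is non-negative. Taking $\rho=\pi_1\vee\dots\vee\pi_k$ gives (\ref{EqMono}).

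For the converse, let $g(A)$ be the partition in which $A$ is not split and the other players are singletons. Then $g(A\cap B)=g(A)\wedge g(B)$ and $v=\widehat v\circ g$, so Lemma~\ref{LemPull} applies.
\end{proof}

\subsection{Arbitrary correspondences}

The following condition on $\cP$ appears in \citet{GS12}.

\vspace{\baselineskip}
\begin{mdframed}
\textbf{Intersection Condition.}
\it
For all $A,B\subseteq N$,
\[
\cP(A\cap B)=\cP(A)\wedge\cP(B).
\]
\end{mdframed}

\begin{theorem}
\label{ThMain}
Let $\cP$ be a correspondence on $2^N$ and let $k\geq3$. The following conditions are equivalent:
\begin{enumerate}[1)]
\item\label{ItInh} There is inheritance of $k$-monotonicity for $\cP$.
\item\label{ItConv} The game $\overline v$ is convex for every $k$-monotone game $v$.
\item\label{ItUn} The game $\overline{u_S}$ is convex for every $S\neq\emptyset$.
\item\label{ItPairs} The game $\overline{u_S}$ is convex for every $S$ with $|S|=2$.
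\item\label{ItInt} $\cP$ satisfies the Intersection condition.
\item\label{ItForm} There are partitions $\pi_0$ and $\pi_x$, $x\in N$, of $N$ such that $\{x\}\in\pi_x$ for all $x$ and
\begin{equation}
\label{EqForm}
\cP(A)=\pi_0\wedge\bigwedge_{x\in N\setminus A}\pi_x\qquad\text{for all }A\subseteq N.
\end{equation}
\end{enumerate}
Moreover, every choice of partitions with $\{x\}\in\pi_x$ for all $x$ defines a correspondence through (\ref{EqForm}).
\end{theorem}

\begin{proof}
The implications \ref{ItInh}) $\Rightarrow$ \ref{ItConv}) $\Rightarrow$ \ref{ItUn}) $\Rightarrow$ \ref{ItPairs}) are immediate.

Let us assume \ref{ItPairs}). Let $i\neq j$ and $h=\overline{u_{\{i,j\}}}$. Then $h(A)=1$ if $i$ and $j$ share a block of $\cP(A)$, and $h(A)=0$ otherwise. Being convex and zero-normalized, $h$ is non-decreasing. So $h(A\cap B)=1$ implies $h(A)=h(B)=1$. Conversely, if $h(A)=h(B)=1$, then convexity gives $h(A\cap B)\geq2-h(A\cup B)\geq1$. As this holds for all $i\neq j$, we obtain~\ref{ItInt}).

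Let us assume \ref{ItInt}), and let $v$ be $k$-monotone. By Theorem~\ref{ThLattice}, $\widehat v$ is non-decreasing and $k$-monotone. By (\ref{EqFactor}) and Lemma~\ref{LemPull}, $\overline v$ is $k$-monotone. This proves~\ref{ItInh}).

Finally, $A$ is the intersection of $N$ and of the sets $N\setminus\{x\}$ with $x\notin A$. So \ref{ItInt}) implies \ref{ItForm}) with $\pi_0=\cP(N)$ and $\pi_x=\cP(N\setminus\{x\})$. Conversely, if $\{x\}\in\pi_x$ for all $x$, then every player outside $A$ is a singleton on the right of (\ref{EqForm}). Hence (\ref{EqForm}) defines a correspondence. It satisfies \ref{ItInt}) because $N\setminus(A\cap B)=(N\setminus A)\cup(N\setminus B)$.
\end{proof}

In (\ref{EqForm}), $\pi_0$ is a fixed coalition structure, and $\pi_x$ describes the groups that cannot work together in the absence of $x$.

\begin{corollary}
\label{CorLayers}
Let $\cP_1,\dots,\cP_s$ be correspondences with inheritance of convexity, and let $\cP(A)=\cP_1(A)\wedge\dots\wedge\cP_s(A)$. Then there is inheritance of $k$-monotonicity for $\cP$, for every $k\geq3$.
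\end{corollary}

\begin{proof}
Each $\cP_t$ satisfies Condition~\ref{ItUn} of Theorem~\ref{ThMain}, hence the Intersection condition. Then so does $\cP$.
\end{proof}

Convexity itself can be lost in this construction.

\begin{example}
\label{ExTrees}
Let $N=\{a,b,c,d,x,y\}$. Let $\cP_1$ and $\cP_2$ be the Myerson correspondences of the trees with edge sets
\[
\{ab,\ bx,\ xc,\ cd,\ xy\}\qquad\text{and}\qquad\{bc,\ cy,\ yd,\ da,\ xy\},
\]
and let $\cP=\cP_1\wedge\cP_2$. Then $\cP(N)=\{N\}$. The non-singleton blocks of $\cP(N\setminus\{x\})$ are $\{a,b\}$ and $\{c,d\}$. Those of $\cP(N\setminus\{y\})$ are $\{b,c\}$ and $\{d,a\}$, and $\cP(N\setminus\{x,y\})$ has none. For $v=v_{\{a,b,c,d\}}$, these four coalitions have restricted worths $3$, $2$, $2$ and $0$. As $3+0<2+2$, the game $\overline v$ is not convex.
\end{example}

In particular, Theorems~\ref{ThRank}, \ref{ThLattice} and~\ref{ThMain} are all false for $k=2$.

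\begin{corollary}
\label{CorThree}
Every correspondence satisfies exactly one of the following statements, and each of them occurs.
\begin{enumerate}[1)]
\item $k$-monotonicity is inherited for every $k\geq2$.
\item $k$-monotonicity is inherited for every $k\geq3$, but convexity is not.
\item $k$-monotonicity is inherited for no $k\geq2$, and some game $\overline{u_{\{i,j\}}}$ is not convex.
\end{enumerate}
\end{corollary}

\begin{proof}
If all games $\overline{u_{\{i,j\}}}$ are convex, then Theorem~\ref{ThMain} gives 1) or 2). Otherwise 3) holds, as unanimity games are $k$-monotone for all $k$. The three cases are realized by $\cP_M$ on a complete graph, by Example~\ref{ExTrees}, and by $\cP_M$ on a chordless cycle of length four.
\end{proof}

\section{Inheritance of convexity}
\label{SecConvex}

Theorem~\ref{ThKnown} deals with order two by asking more of the correspondence. We now keep all correspondences of Theorem~\ref{ThMain} and find what has to be asked of the game.

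\vspace{\baselineskip}
\begin{mdframed}
\textbf{Four-Cycle Condition.}
\it
For all pairwise disjoint, possibly empty, sets $A,B,C,D\subseteq N$,
\begin{multline*}
v(A\cup B\cup C\cup D)+v(A)+v(B)+v(C)+v(D)\\
\geq v(A\cup B)+v(B\cup C)+v(C\cup D)+v(D\cup A).
\end{multline*}
\end{mdframed}
\vspace{\baselineskip}

When one of the four sets is empty, this is a convexity inequality, and every convexity inequality arises in this way. \emph{Adding null players} to $v$ means passing to the game $S\mapsto v(S\cap N)$ on a set $N'\supseteq N$.

\begin{theorem}
\label{ThFour}
For a game $v$, the following conditions are equivalent:
\begin{enumerate}[1)]
\item $v$ satisfies the Four-cycle condition.
\item $\widehat v$ is non-decreasing and $2$-monotone on $\Pi(N)$.
\item After adding any number of null players to $v$, the restricted game is convex for every correspondence satisfying the Intersection condition.
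\end{enumerate}
Moreover, the Four-cycle condition is inherited for a correspondence $\cP$ if and only if $\cP$ satisfies the Intersection condition.
\end{theorem}

\begin{proof}
Let $A,B,C,D$ be disjoint sets with union $X$. Omitting empty blocks, we set
\begin{equation}
\label{EqSquare}
\rho=\{X\},\qquad \sigma_1=\{A\cup B,\ C\cup D\},\qquad \sigma_2=\{B\cup C,\ D\cup A\}.
\end{equation}
The difference between the two sides of the four-cycle inequality is
\begin{equation}
\label{EqGap}
\widehat v(\rho)-\widehat v(\sigma_1)-\widehat v(\sigma_2)+\widehat v(\sigma_1\wedge\sigma_2)=m\big(\cU(X;\sigma_1,\sigma_2)\big),
\end{equation}
where the equality comes from Lemma~\ref{LemFormula}. Hence 2) implies 1).

Let us assume 1). Then $v$ is convex, so $\widehat v$ is non-decreasing. Two partitions with two blocks each induce on any set $X$ a pair of the form $\sigma_1,\sigma_2$. By Lemma~\ref{LemTwoBlocks}, the right-hand side of (\ref{EqFormula}) with $k=2$ is therefore a sum of terms of the form (\ref{EqGap}), and it is non-negative. This proves 2). Adding null players preserves 1), hence 2), and Lemma~\ref{LemPull} then gives 3).

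Let us assume 3), and consider the partitions (\ref{EqSquare}). We add two null players $x,y$ and set $N'=N\cup\{x,y\}$. We define $\cP$ on $N'$ by (\ref{EqForm}), with $\pi_0=\rho$, $\pi_x=\sigma_1$, $\pi_y=\sigma_2$, and $\pi_z=\{\{z\},N'\setminus\{z\}\}$ for $z\in N$. The convexity inequality for $N'\setminus\{x\}$ and $N'\setminus\{y\}$ says that (\ref{EqGap}) is non-negative. This proves 1).

We turn to the last assertion. Unanimity games satisfy the Four-cycle condition by (\ref{EqGap}). If the condition is inherited, their restricted games are convex, and Theorem~\ref{ThMain} gives the Intersection condition. Conversely, let $\cP$ satisfy the Intersection condition. For $\pi\in\Pi(N)$, let $g(\pi)$ be obtained by dividing each block $F$ of $\pi$ according to $\cP(F)$. Let $i\neq j$, and let $F$ and $F'$ be the blocks of $\pi$ and $\pi'$ containing $i$. Then $i$ and $j$ are together in $g(\pi)\wedge g(\pi')$ if and only if they are together in $\cP(F)\wedge\cP(F')=\cP(F\cap F')$, that is, in $g(\pi\wedge\pi')$. So $g$ preserves meets. As $\sum_{F\in\pi}\overline v(F)=\widehat v(g(\pi))$, Lemma~\ref{LemPull} shows that 2) passes from $v$ to $\overline v$.
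\end{proof}

Thus the Four-cycle condition defines the largest class of convex games that is closed under adding null players and under the restrictions of Theorem~\ref{ThMain}.

\begin{remark}
By Theorems~\ref{ThLattice} and~\ref{ThFour},
\[
\text{$3$-monotonicity}\ \Longrightarrow\ \text{Four-cycle condition}\ \Longrightarrow\ \text{convexity}.
\]
Neither implication can be reversed. If $|S|=3$, then $v_S$ satisfies the Four-cycle condition, since one of any four disjoint sets misses $S$. It is not $3$-monotone, since $m(S)=-1$. If $|S|=4$, then the four singletons of $S$ violate the Four-cycle condition for $v_S$.
\end{remark}

For a game satisfying the Four-cycle condition and a correspondence satisfying the Intersection condition, $\overline v$ is convex, so its Shapley value is in its core. Convexity of $v$ is not enough for this conclusion.

\begin{proposition}
There are a correspondence satisfying the Intersection condition and a convex game $v$ such that the Shapley value of $\overline v$ is not in the core of $\overline v$.
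\end{proposition}

\begin{proof}
Let $X$ be a $9\times9$ array of players, $N=X\cup\{x,y\}$, and $v=v_N$. In (\ref{EqForm}), let $\pi_0=\{X\}$, let $\pi_x$ and $\pi_y$ be the partitions of $X$ into rows and into columns, and let $\pi_z=\{\{z\},N\setminus\{z\}\}$ for $z\in X$. A core allocation gives $x$ at most $\overline v(N)-\overline v(N\setminus\{x\})=80-72=8$.

Let us order the players uniformly at random, and let $Z$ be the set of players of $X$ preceding $x$. The marginal contribution of $x$ is always non-negative. If $y$ comes after $x$, it equals $|Z|$ minus the number of columns meeting $Z$, so it is at least $|Z|-9$. For each $z\in X$, the players $z,x,y$ appear in this order with probability $1/6$. The Shapley value of $x$ is therefore at least $81/6-9/2=9$.
\end{proof}

\section{Graphs satisfying inheritance of $k$-monotonicity}
\label{SecGraphs}

For $\cP_M$ and $\cP_{\min}$, the second case of Corollary~\ref{CorThree} is excluded by Theorem~\ref{ThKnown}. We obtain the following result.

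\begin{corollary}
\label{CorGraphs}
Let $k\geq3$.
\begin{enumerate}[1)]
\item There is inheritance of $k$-monotonicity for $\cP_M$ if and only if the graph is cycle-complete.
\item A weighted graph has inheritance of $k$-monotonicity for $\cP_{\min}$ if and only if it has inheritance of convexity for $\cP_{\min}$.
\end{enumerate}
\end{corollary}

The description of weighted graphs given by \citet[Section~5]{Skoda17b} is therefore valid at every order. By Corollary~\ref{CorLayers}, any number of these graphs and of cycle-complete graphs can be imposed simultaneously without losing an order $k\geq3$.

Our inequality also applies when only connected coalitions are compared. Let $\cF$ be the family of non-empty connected subsets of a graph. We call a game \emph{$k$-monotone on $\cF$} if (\ref{EqMono}) holds for all $A_1,\dots,A_k$ such that $\bigcap_{j\in J}A_j\in\cF$ for every $J\neq\emptyset$. For $k=2$, this is the \emph{$\cF$-convexity} of \citet{GS12}. For a connected weighted graph, \citet{Skoda19} proved that the $\cP_{\min}$-restricted unanimity games are all $\cF$-convex if and only if the edge-weights satisfy the Star, Path, Cycle, Pan and Adjacent cycles conditions. These conditions are stated in \citet[Section~3]{Skoda17b}. We do not need their wording.

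\begin{corollary}
Let $G$ be a connected weighted graph and let $k\geq3$. The $\cP_{\min}$-restricted game of every $k$-monotone game is $k$-monotone on $\cF$ if and only if $G$ satisfies the Star, Path, Cycle, Pan and Adjacent cycles conditions.
\end{corollary}

\begin{proof}
Necessity follows by taking unanimity games. Let us assume the five conditions. The games $\overline{u_{\{i,j\}}}$ are then $\cF$-convex. They are also non-decreasing, because $\cP_{\min}(A)\leq\cP_{\min}(B)$ whenever $A\subseteq B$. As in the proof of Theorem~\ref{ThMain}, we get $\cP_{\min}(A\cap B)=\cP_{\min}(A)\wedge\cP_{\min}(B)$ whenever $A$, $B$ and $A\cap B$ are in $\cF$.

Let $A_1,\dots,A_k$ have all their intersections in $\cF$. We set $\pi_j=\cP_{\min}(A_j)$ and $\rho=\cP_{\min}(\bigcup_jA_j)$. Then $\rho\geq\bigvee_j\pi_j$, and induction on $|J|$ gives $\cP_{\min}(\bigcap_{j\in J}A_j)=\bigwedge_{j\in J}\pi_j$. The required inequality says that the left-hand side of (\ref{EqFormula}) is non-negative, which follows from Theorem~\ref{ThLattice}.
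\end{proof}

In this corollary the underlying game is assumed $k$-monotone on all of $2^N$, and not only on $\cF$.

\section{Complexity analysis}
\label{SecComplexity}

\citet[Section~5.3]{Skoda17b} decides inheritance of convexity for $\cP_{\min}$ in $O(n^2)$ time. By Corollary~\ref{CorGraphs}, the same test decides inheritance of $k$-monotonicity for all $k$ at once.

We finally consider the problem of deciding whether a rational vector $\xi$ belongs to the core of $\overline v$, that is, whether $\xi(N)=\overline v(N)$ and $\xi(A)\geq\overline v(A)$ for all $A$. The correspondence satisfies the Intersection condition and is given by the partitions in (\ref{EqForm}). The exceptional role of order two shows up here as well.

\begin{proposition}
\leavevmode
\begin{enumerate}[1)]
\item For rational-valued games given by a value oracle and satisfying the Four-cycle condition, in particular for $3$-monotone games, the problem can be solved in polynomial time.
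\item For the convex game $v_N$, the problem is coNP-complete.
\end{enumerate}
\end{proposition}

\begin{proof}
1) By Theorem~\ref{ThFour}, the function $A\mapsto\xi(A)-\overline v(A)$ is submodular, and each of its values requires at most $n$ oracle calls. Such a function can be minimized in polynomial time \citep{GLS88}.

2) The equality $\xi(N)=\overline v(N)$ is checked directly, and a violated inequality is a certificate, so the problem is in coNP. Let $H=(V,E)$ be a graph and let $1\leq t\leq|V|$. It is NP-complete to decide whether $H$ has an independent set of size $t$ \citep{Karp72}. We can assume $|E|\geq|V|$, after adding a large disjoint clique and increasing $t$ by one.

The players are the vertices of $H$, one player $z$, a set $W$ of $t$ players, and a $2\times2$ array $X_e$ of players for every edge $e$. We call the players of $W$ and of the arrays \emph{passive}. We assign the rows of $X_e$ to one end-vertex of $e$ and its columns to the other. The partitions are as follows.
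\begin{itemize}
\item $\pi_0$ consists of $W$, the sets $X_e$, and singletons.
\item For $a\in V$, $\pi_a$ is obtained from $\pi_0$ by dividing $W$ into singletons, and each $X_e$ with $a\in e$ into the two rows or columns assigned to $a$.
\item $\pi_z$ consists of singletons, and $\pi_p=\{\{p\},N\setminus\{p\}\}$ for passive $p$.
\end{itemize}
Then $\overline v(N)=3|E|+t-1$. We set $\xi_a=\deg(a)+1$ for $a\in V$, $\xi_z=|E|-|V|+t-1$, and $\xi_p=0$ for passive $p$. Thus $\xi\geq0$ and $\xi(N)=\overline v(N)$.

A coalition without $z$ has worth $0$. Adding passive players to a coalition leaves its payoff unchanged and does not decrease its worth. So it is enough to test the coalitions $N\setminus D$ with $\emptyset\neq D\subseteq V$. When $D$ leaves, the contribution of $W$ drops by $t-1$. That of $X_e$ drops by $0$, $1$ or $3$, according as $D$ contains $0$, $1$ or $2$ end-vertices of $e$. Writing $E(D)$ for the set of edges inside $D$, we get
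\[
\overline v(N)-\overline v(N\setminus D)=t-1+\sum_{a\in D}\deg(a)+|E(D)|.
\]
The inequality for $N\setminus D$ is violated if and only if $\xi(D)$ exceeds this number, that is, if and only if $|D|-|E(D)|\geq t$. An independent set of size $t$ has this property. Conversely, if $D$ has it, deleting one end-vertex of each edge of $E(D)$ leaves an independent set of size at least $t$. Hence $\xi$ is outside the core if and only if $H$ has an independent set of size $t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chateauneuf and Jaffray(1989)]{CJ89}
Chateauneuf, A. and Jaffray, J.-Y. (1989).
Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion.
\emph{Mathematical Social Sciences}, 17:263--283.

\bibitem[Choquet(1954)]{Choquet54}
Choquet, G. (1954).
Theory of capacities.
\emph{Annales de l'Institut Fourier}, 5:131--295.

\bibitem[Gilboa and Lehrer(1991)]{GL91}
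Gilboa, I. and Lehrer, E. (1991).
Global games.
\emph{International Journal of Game Theory}, 20:129--147.

\bibitem[Grabisch and Miranda(2008)]{GM08}
Grabisch, M. and Miranda, P. (2008).
On the vertices of the $k$-additive core.
\emph{Discrete Mathematics}, 308:5204--5217.

\bibitem[Grabisch and Skoda(2012)]{GS12}
Grabisch, M. and Skoda, A. (2012).
Games induced by the partitioning of a graph.
\emph{Annals of Operations Research}, 201:229--249.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988).
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer.

\bibitem[Karp(1972)]{Karp72}
Karp, R.~M. (1972).
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press.

\bibitem[Laplace Mermoud and Roca i Lucio(2025)]{LR25}
Laplace Mermoud, D. and Roca i Lucio, V. (2025).
The algebraic structures of social organizations: the operad of cooperative games.
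arXiv:2507.01969.

\bibitem[Myerson(1977)]{Myerson77}
Myerson, R.~B. (1977).
Graphs and cooperation in games.
\emph{Mathematics of Operations Research}, 2:225--229.

\bibitem[Shapley(1971)]{Shapley71}
Shapley, L.~S. (1971).
Cores of convex games.
\emph{International Journal of Game Theory}, 1:11--26.

\bibitem[Skoda(2017a)]{Skoda17a}
Skoda, A. (2017a).
Inheritance of convexity for partition restricted games.
\emph{Discrete Optimization}, 25:6--27.

\bibitem[Skoda(2017b)]{Skoda17b}
Skoda, A. (2017b).
Inheritance of convexity for the $\mathcal{P}_{\min}$-restricted game.
arXiv:1708.02675.

\bibitem[Skoda(2019)]{Skoda19}
Skoda, A. (2019).
Convexity of graph-restricted games induced by minimum partitions.
\emph{RAIRO Operations Research}, 53:841--866.

\bibitem[van den Nouweland and Borm(1991)]{NB91}
van den Nouweland, A. and Borm, P. (1991).
On the convexity of communication games.
\emph{International Journal of Game Theory}, 19:421--430.

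\end{thebibliography}

\end{document}
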